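# No computable condition characterizes the sparsistency of pathwise VANISH

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Lasso, an irrepresentable condition is sufficient and almost necessary for selecting the true model. Radchenko and James (2010) gave a sufficient condition of this type for their interaction selection method, VANISH. We show that it cannot be sharpened into a computable necessary and sufficient one. Although the VANISH criterion is convex, the estimator is defined by warm-started coordinate descent, which can stall, so the fit depends on its history. We study the linear version with equal tuning parameters, exact updates iterated to convergence, Gaussian errors, and grids of vanishing mesh. Given the moments of a replicated design and the true coefficients as rational numbers, it is undecidable whether VANISH is sparsistent, even for a fixed number of predictors. This result uses exact ties and a specified update order. A second construction needs neither, and shows that the question is PSPACE-hard when the number of predictors is part of the input. In both cases the design is arbitrarily close to a balanced factorial and meets the published conditions up to a factor of $1+\varepsilon$. For the global minimizer of the same criterion, the question is decidable.

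*Some key words:* Coordinate descent; Heredity structure; Irrepresentable condition; Sparsistency; Undecidability

## 1 Introduction

Consider the regression model with two-way interactions,

$$Y_i=\beta_0^*+\sum_{j=1}^p\beta_j^*X_{ij}+\sum_{j<k}\beta_{jk}^*X_{ij}X_{ik}+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

A method is *sparsistent* if it identifies the nonzero coefficients with probability tending to one. For minimizers of convex criteria this property is well understood. Apart from boundary cases, the Lasso is sparsistent exactly when one inequality holds between the predictor correlations and the signs of $\beta^*$ (Zhao and Yu, 2006). Similar pairs of necessary and sufficient conditions are known for the Group Lasso (Bach, 2008), overlapping groups (Jenatton *et al.*, 2011) and geometrically decomposable penalties (Lee *et al.*, 2015).

Radchenko and James (2010), henceforth RJ, fit (1) and its non-linear extension with VANISH. Their convex overlapping group penalty enforces heredity: an interaction brings its main effects into the model. They give sufficient conditions for sparsistency and use them to compare VANISH with a competitor. A definitive comparison would need conditions that are also necessary, and the results above suggest that these should exist.

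However, VANISH is not defined as a minimizer. RJ define it as the output of coordinate descent along a fine grid of tuning parameters, and note that this need not minimize a non-separable criterion (see also Tseng, 2001). Their entry thresholds, which fall when a main effect joins the model, belong to this pathwise estimator. The global minimizer is studied by She *et al.* (2018).

We show that no algorithm can decide whether the pathwise estimator is sparsistent. The problem remains PSPACE-hard when the answer is stable under small changes in the coefficients and does not depend on the update order. Both difficulties appear as soon as the RJ bound for noise main effects is relaxed by a factor of $1+\varepsilon$.

Several earlier results are related. Lasso paths can have exponentially many segments (Mairal and Yu, 2012), although each point on the path is easy to compute. Predicting the outcome of a specified algorithm is PSPACE-hard for homotopy methods (Goldberg *et al.*, 2013) and online gradient descent (Chatziafratis *et al.*, 2019). Bastounis *et al.* (2023) show that the Lasso support cannot be computed from inexact input, whereas our inputs are exact. Piecewise linear recurrent networks can simulate Turing machines (Siegelmann and Sontag, 1995), and so can symmetric networks given an external clock (Šíma *et al.*, 2000). We use ideas from these last two papers in Lemma 5.

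A simulation inside the iterates does not by itself affect an estimator. For the Lasso, the iterates reach the same limit whatever they compute along the way. Moreover, in a statistical model any long simulation is eventually swamped by noise. Our main task is to make a computation determine the converged fit, in the presence of noise and for every fine grid.

Section 2 defines the estimator and describes the mechanism that gives it memory. The results are stated in Section 3 and discussed in Section 4. The proofs of the theorems are in the appendices.

## 2 Methodology

### 2.1 Optimization Criterion

We fix a design with runs in $\{-1,1\}^p$ and let $n\to\infty$ by replicating it. The errors are independent $N(0,\sigma^2)$ with $\sigma>0$ fixed. Write $m_S$ for the design average of $\prod_{j\in S}X_j$. A *term* is a set $e$ of one or two predictors. We center and standardize the column of each term, and measure coefficients on that scale. The correlation matrix of the terms is

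$$G_{ef}=\frac{m_{e\triangle f}-m_em_f}{\sqrt{(1-m_e^2)(1-m_f^2)}}.$$

An *instance* consists of the moments $m_S$, $1\le|S|\le4$, of a design with $G$ positive definite, together with a rational vector $\beta^*$. The support of $\beta^*$ is denoted by $\mathcal K$.

Set both RJ tuning parameters equal to $\lambda\sqrt n$. Up to scaling and an additive constant, their criterion is

$$Q_\lambda(x)=\tfrac12x^TGx-z^Tx+\lambda\Big(\sum_j\rho_j+\sum_{j<k}|x_{jk}|\Big),\qquad \rho_j^2=x_j^2+\sum_{k\ne j}x_{jk}^2. \tag{2}$$

Here $z=G\beta^*+\tau\xi$, with $\tau=\sigma/\sqrt n$ and $\xi\sim N(0,G)$.

### 2.2 Fitting Along a Path

An *update* of $e$ minimizes (2) over $x_e$. Its *input* is $u_e=z_e-\sum_{f\ne e}G_{ef}x_f$. The new value lies between $0$ and $u_e$, and within $3\lambda$ of $u_e$.

A main effect with no nonzero interaction is obtained by soft thresholding $u_j$ at $\lambda$. Otherwise it solves

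$$x_j(1+\lambda/\rho_j)=u_j. \tag{3}$$

An interaction is set to zero exactly when $|u_{jk}|\le(1+a)\lambda$, where $a$ counts those of $j,k$ that appear in no other nonzero term. If $a=0$ and $u_{jk}>\lambda$, it solves

$$x_{jk}(1+\lambda/\rho_j+\lambda/\rho_k)=u_{jk}-\lambda. \tag{4}$$

A *sweep* updates each term once, in a fixed order. In the *standard order* the main effects come first, by index, followed by the interactions.

Repeated sweeps converge. Each update lowers $Q_\lambda$ by at least half its squared step, so the steps tend to zero, and by continuity every limit point is a fixed point. A fixed point is the unique minimizer of $Q_\lambda$ on the subspace given by its support, because the restriction is differentiable there. Hence there are finitely many fixed points, and the bounded sequence of iterates converges to one of them.

A *grid* is a sequence of values of $\lambda$ decreasing to zero. It starts where $x=0$ is a fixed point, and consecutive ratios are at least $1-\delta_n$, where $\delta_n\to0$. At each grid point VANISH sweeps to convergence from the previous fit, and selects the support of the limit.

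This is the algorithm of RJ, Section 2.2, without their one-step Newton approximation or their screening shortcut. Their Appendix A also assumes at most one change of model between grid points. We do not impose this, since a jump in the path can change several terms however fine the grid is.

### 2.3 Latches

A *latch* consists of a main effect $J$ and its interaction $J'=\{J,H_J\}$ with a private predictor $H_J$, called its *hub*. We use latches only when $x_{H_J}\ge\lambda$ and all other interactions involving $J$ or $H_J$ are zero. The latch is *on* if $x_J>0$ and *off* if $x_J=x_{J'}=0$.

An off latch stays off while $|u_J|\le\lambda$ and $|u_{J'}|\le2\lambda$. Smaller inputs are enough to keep it on.

**Lemma 1** *Suppose that a latch is on at some moment, and that afterwards its inputs satisfy $u_J\ge0.78\lambda$ and $u_{J'}\ge1.78\lambda$. Then each later update of either coordinate makes it at least the smaller of $\lambda/50$ and $1.1$ times the other coordinate. In particular, $x_J\ge\lambda/50$ from the end of the current grid point onward.*

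*Proof.* Suppose the updated coordinate $v$ is less than $1.1$ times the other. Then $v/\rho_J<1.1/\sqrt{2.21}<0.74$. Since $\lambda/\rho_{H_J}\le1$, equation (3) or (4) gives $2v+0.74\lambda>0.78\lambda$. The last claim follows by iterating. ∎

Thus, over a range of inputs, a latch stores one bit about the history of the path.

## 3 Theory

Let $s=|\mathcal K|$, let $\gamma$ be the fraction of true terms that are interactions, and put $\theta_e=\sqrt s\,\|G_{\mathcal K\mathcal K}^{-1}G_{\mathcal Ke}\|$ for $e\notin\mathcal K$. For a fixed design, conditions (12) and (13) of RJ are

$$\theta_j<(1+2\gamma)^{-1/2},\qquad \theta_{jk}<\big(1+1_{\{j\notin\mathcal K\}}+1_{\{k\notin\mathcal K\}}\big)(1+8\gamma)^{-1/2}. \tag{5}$$

Fix a rational $\varepsilon\in(0,1/4)$. We call an instance *$\varepsilon$-regular* if:

- its moments are those of a design whose cell frequencies all lie in $(1\pm\varepsilon)2^{-p}$;
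- $\mathcal K$ satisfies heredity and $\gamma\le\varepsilon$;
- the second condition in (5) holds, and the first holds with its right side multiplied by $1+\varepsilon$.

All eigenvalues of $G$ are then within a factor $(1+\varepsilon)/(1-\varepsilon)$ of one.

We distinguish two extreme outcomes, each required for every sequence of grids.

- VANISH *succeeds* if there is $\bar\lambda>0$ such that, whenever $\sqrt n\,r_n\to\infty$, with probability tending to one it selects $\mathcal K$ at every grid point in $[r_n,\bar\lambda]$.
- VANISH *$\varepsilon$-fails* if the probability that it selects $\mathcal K$ at some grid point has limit superior at most $\varepsilon$.

Success gives sparsistency with the tuning in Theorem 1 of RJ. Failure rules it out for every tuning rule, including data-driven ones.

### 3.1 Stable Instances

**Theorem 1** *There is a polynomial time reduction from a PSPACE-complete problem to $\varepsilon$-regular instances under which VANISH succeeds on yes-inputs and $\varepsilon$-fails on no-inputs. The outcome is the same for every fixed update order, and is unchanged by sufficiently small perturbations of the nonzero coefficients.*

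In particular, the first bound in (5) cannot be increased by any constant factor. Furthermore, unless P = PSPACE, no condition that can be checked in polynomial time determines sparsistency, even if it is allowed to ignore coefficients on the boundary between the two outcomes.

In the proof, the steady decrease of $\lambda$ is converted into exponentially many oscillations. These drive a circuit of latches, so the computation takes place along the path of converged fits.

### 3.2 General Instances

**Theorem 2** *Use the standard order. There is a computable sequence of $\varepsilon$-regular instances, all with the same $p$ and the same $\mathcal K$, such that VANISH either succeeds or $\varepsilon$-fails on each of them, and no algorithm decides which.*

**Corollary 1** *Fix $\sigma$ and a rule for choosing the grids. No computable function of the instance bounds, over the successful instances of Theorem 2, the sample size beyond which the path contains the true model with probability at least $1/2$.*

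Here the computation takes place during a single jump of the path, with geometrically decaying amplitude. Noise corrupts it after a number of steps that grows with $n$. A halting signal is therefore seen for all large $n$, and we arrange that noise rarely imitates one.

### 3.3 The Global Minimizer

The next result shows that the undecidability comes from the path and not from the criterion.

**Proposition 1** *Given an instance, it is decidable whether the probability that the minimizer of $Q_\lambda$ has support $\mathcal K$ for some $\lambda>0$ tends to one.*

*Proof.* The set $\mathcal S$ of vectors $z$ for which such a $\lambda$ exists is defined by a first order formula over the reals with algebraic coefficients. By the Tarski–Seidenberg theorem, such formulas define semialgebraic sets and their truth is decidable (Basu *et al.*, 2006).

For each $\xi$, the set $\{\tau>0:G\beta^*+\tau\xi\in\mathcal S\}$ is a finite union of intervals, so its indicator is eventually constant as $\tau\downarrow0$. The probability therefore converges to $P(\xi\in\mathcal S_0)$, where

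$$\mathcal S_0=\{\xi:\exists\tau_0>0\ \forall\tau\in(0,\tau_0),\ G\beta^*+\tau\xi\in\mathcal S\}.$$

This set is semialgebraic, so it has probability one exactly when its complement has empty interior. That is again a first order statement. ∎

The same proof applies to the Lasso. We show at the end of Appendix B that the global minimizer $\varepsilon$-fails on every instance in Theorems 1 and 2. On the successful instances, VANISH is thus sparsistent only because coordinate descent stalls.

## 4 Discussion

The entry thresholds of VANISH make it easy to add an interaction whose main effects are present. They also make the selected model depend on its history, strongly enough that the usual theory of necessary and sufficient conditions has no counterpart for this estimator. Strong convexity, near orthogonality and a small fraction of interactions do not remove the obstruction.

These are worst case results, and the constants are very large. The neighborhoods of stability we obtain in Theorem 1 are exponentially small, and the input size there is that of the moments and coefficients, not the number of runs. Theorem 2 uses exact ties among population correlations. Neither result says that VANISH behaves badly on typical data. We do not know whether a simple characterization holds with high probability after a moderate random perturbation of the design.

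## A Construction of the Designs

**Lemma 2** *Rational numbers $m_S$, $1\le|S|\le4$, with $\sum m_S^2\le(\varepsilon/81)^2$ are the moments of a design with cell frequencies in $(1\pm\varepsilon)2^{-p}$.*

*Proof.* We use a standard duality argument; compare O'Donnell and Zhao (2018). For a polynomial $f$ of degree at most four on the uniform cube, Bonami's lemma gives $\|f\|_4\le9\|f\|_2$ (O'Donnell, 2014). Hölder's inequality then gives $\|f\|_2\le81\|f\|_1$, so $|\sum_Sm_S\hat f(S)|\le\varepsilon\|f\|_1$.

By the Hahn–Banach theorem there is $g$ with $|g|\le\varepsilon$, mean zero, and Fourier coefficients $\hat g(S)=m_S$. These are rational linear constraints, so $g$ can be taken rational. Use the frequencies $2^{-p}(1+g)$. ∎

**Links and offsets.** The *used* terms are all main effects and the interactions $J'$ of the latches. Two main effects $j,k$ are *linked with weight* $w$ by setting $m_{\{j,k\}}=-w$. A main effect $l$ is linked to $J'$ by setting $m_{\{J,H_J,l\}}=-w$. Hubs have no links, and all other moments of orders one to four are zero.

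Used terms are then uncorrelated unless they are linked. While the unused terms are zero,

$$u_e=z_e+\sum_fw_{ef}x_f .$$

An unused term is correlated with at most four used terms, two for each of its predictors.

The true model consists of all used terms except one latch $(F,F')$. We specify the *offsets* $(G\beta^*)_e$ for $e\in\mathcal K$, which determine $\beta^*$. Put $c=10^{-6}$ and $B=10^7$. Every hub has offset $B$. Let $C\ge20$ be an integer, and let $L=\ell^2$ and $M=\ell^3$ for a large integer $\ell$.

**The readout.** Both constructions contain the following terms.

- A latch $(O,O')$ with offsets $1$ and $1.8$.
- $L$ *inhibitors* with offset $1$, each linked to $O$ with weight $-C/L$.
- $L$ further main effects with offset $1-0.2/C$, each linked to $O$ with weight $C/L$.
- The latch $(F,F')$ and $M$ *trap drivers* with offset $2$. Each trap driver is linked to $F$ with weight $-\alpha/M$, where $\alpha=1-(2-2c)/M$, and to $F'$ with weight $-1.8/M$.
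- A link of weight $-1/M$ between $F$ and $O'$.

These offsets may be perturbed by up to $M^{-2}$.

**The front end.** Each construction adds $N\le\ell^{1/8}$ true terms, counting hubs, with offsets in $[0.9,B]$. They are linked to each other and to $O$ by *weak* links, meaning $|w|\le2/M$. Some of them also have $L$ private *drivers*, with offset $2$ or $3$, each linked to its owner with weight $-1/L$.

Call $O,F,F'$ and the owners of private drivers *heavy*, and the other used terms *light*. Put $\kappa_e=16C$ for heavy terms and $\kappa_e=1$ for light ones. Consider the sum $2B\sum_{f\ne e}|G_{ef}|\kappa_f$ over used $f$. For heavy $e$, omit its links to the groups of $L$ or $M$ main effects above. Let $\mu$ be the maximum of this sum over all terms $e$.

For fixed $C$ we have $\mu\to0$ as $\ell\to\infty$. We always take $\ell$ sufficiently large in terms of $C$ and $\varepsilon$. In particular $\mu\le10^{-3}$, and

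$$\sum_f|w_{ef}|\kappa_f\le\kappa_e/4\quad\text{for every used }e. \tag{6}$$

It follows that $|\beta_e^*|\le2B\kappa_e$. The coefficient of a light term is thus within $\mu$ of its offset, and $\beta_O^*\to0.8$. Only owners of private drivers could have a zero coefficient. We deal with this in Appendix C.

**Regularity.** As $\ell\to\infty$ we have $\sum m_S^2\to0$, so Lemma 2 applies and $\|G_{\mathcal K\mathcal K}-I\|\to0$. At most $M^{3/4}$ predictors are not trap drivers, so $s/M\to1$ and $\gamma\to0$. Consequently $\theta_F\to1$ and $\theta_{F'}\to1.8$, while $\theta_e=O(C\sqrt M/L)\to0$ for unused $e$. The bound in (5) for $F'$ tends to $2$. Hence the instances are $\varepsilon$-regular.

From now on we fix $\ell$ and $\xi$, and let $n\to\infty$. Terms written $o(1)$ are bounded by a constant times $\tau\|\xi\|_\infty+\delta_n$. Conclusions that hold for all large $n$, for each $\xi$ in a given set, yield the probability statements by Fatou's lemma.

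**Lemma 3** *Consider an initial part of the path on which $\tau|\xi_e|\le0.96\lambda$ for every $e$. For unused terms uncorrelated with all used terms, $\tau|\xi_e|\le\lambda$ suffices. For large $n$, the unused terms stay zero on this part, and the used terms satisfy*

$$|x_e-\beta_e^*|\le32\kappa_e\lambda,\qquad |x_e|\le2B\kappa_e$$

*at every moment.*

*Proof.* Both bounds hold initially, since $x=0$ and $\lambda\ge B-1$. Write

$$u_e=\beta_e^*+\tau\xi_e+\sum_{f\ne e}G_{ef}(\beta_f^*-x_f).$$

By induction, an unused term has $|u_e|\le\lambda$ and stays zero. By (6), an update of a used term gives $|x_e-\beta_e^*|\le4\lambda+8\kappa_e\lambda\le16\kappa_e\lambda$. The spare factor of two covers the step to the next grid point. Finally, $|x_e|\le|u_e|\le|z_e|+B\kappa_e/2\le2B\kappa_e$. ∎

Thus the links counted in $\mu$ contribute at most $\mu$ to any input.

## B The Readout

Let $\Xi$ be the largest $|\xi_e|$ over interactions between two trap drivers. These interactions are uncorrelated with each other and with every used term.

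The trap drivers and $O'$ have no links to true terms, so their coefficients equal their offsets. Let $\bar g$ be the average of $z_D-x_D$ over the trap drivers $D$. Then

$$u_F=\alpha\bar g+\frac{z_{O'}-x_{O'}}{M}+\tau\tilde\xi_F,\qquad u_{F'}=1.8\,\bar g+\tau\tilde\xi_{F'}, \tag{7}$$

where $\tilde\xi_F$ and $\tilde\xi_{F'}$ are linear functions of $\xi$ with variance at most one.

Let $E_0$ be the event that $|\xi_e|\le0.96\,\Xi$ for all terms other than the trap driver pairs, and that $|\tilde\xi_F|,|\tilde\xi_{F'}|\le\Xi/100$. As $M\to\infty$, $\Xi/\sqrt{\log M}\to2$ in probability. There are $O(M^{7/4})$ other terms, and $\sqrt{3.5}/2<0.96$. A union bound gives $P(E_0)\ge1-\varepsilon/4$ for large $\ell$.

**Lemma 4** *For each $\xi$ the following hold for all large $n$, in any fixed update order.*

*(a) If $x_O>0$ at some moment with $0.99\le\lambda\le1.01$, then $\mathcal K$ is selected at every grid point in $[r_n,\bar\lambda]$, where $\bar\lambda=\min_{e\in\mathcal K}|\beta_e^*|/(1000C)$.*

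*(b) If $\xi\in E_0$, and $x_O=0$ at all moments with $\lambda\ge1-0.15/C$, then $\mathcal K$ is never selected.*

*Proof.* (a) Lemma 3 applies for $\lambda\ge r_n$. Pair each inhibitor with one of the $L$ main effects positively linked to $O$. While $x_O\ge0$, the first exceeds the second by at most $0.2/C+2M^{-2}+o(1)$, because soft thresholding is monotone and 1-Lipschitz. Hence $u_O\ge0.79$ throughout. Also $u_{O'}\ge1.798$.

Lemma 1 therefore applies to $O$. An update also gives $x_O\ge0.79-\lambda$, so $x_O\ge0.01$ at all later grid points. Since $x_{O'}\le2$, we have $x_{O'}/\rho_O\le1-4c$ and $x_{O'}/\rho_{H_O}\le c$. While $x_F=0$, equation (4) shows that after each update of $O'$,

$$z_{O'}-x_{O'}\le(2-3c)\lambda .$$

This bound holds trivially when $\lambda\ge0.95$.

While $F$ is off, $\bar g\le\lambda/(1-\delta_n)$. So (7) gives

$$|u_F|\le\frac{(1-c/M)\lambda}{1-\delta_n}+O(\tau)<\lambda,\qquad |u_{F'}|<2\lambda$$

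for $\lambda\ge r_n$, and $F$ stays off. By Lemma 3, the unused terms are zero, and the true terms are nonzero once $\lambda\le\bar\lambda$.

(b) If $\lambda<\tau\Xi$, no fixed point has support $\mathcal K$, since some trap driver pair would have input above its threshold $\lambda$ in absolute value.

For $\lambda\ge\tau\Xi$, Lemma 3 applies. By induction using (7), we have $x_F,x_{F'}\ge0$, $z_{O'}-x_{O'}\ge0$ and $\bar g\ge\min(\lambda,1.9)$. Hence

$$u_F\ge0.78\lambda,\qquad u_{F'}\ge1.78\lambda\qquad\text{for }\tau\Xi\le\lambda\le1. \tag{8}$$

For $0.9(1+c/4)\le\lambda\le1-0.15/C$ the latch $O$ remains off, because $u_O\le0.86$ and $u_{O'}<2\lambda$. So $\mathcal K$ is not selected at any $\lambda\ge0.9(1+c/4)$.

Take a grid point in $[0.9(1+c/4),\,0.9(1+c/2)]$. There $x_{O'}=0$ and $z_{O'}\ge(2-3c/2)\lambda$. By (7),

$$u_F\ge\big(1+c/(2M)\big)\lambda-O(\tau)>\lambda,$$

and $F$ turns on. By (8) and Lemma 1, it stays on for all later $\lambda\ge\tau\Xi$. ∎

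**The global minimizer.** Let $\xi\in E_0$ and let $n$ be large. A fixed point with support $\mathcal K$ has $\lambda\ge\tau\Xi$ and $\bar g=\lambda$, so (7) gives $u_F+u_{F'}\ge2.7\lambda$. Increasing $x_F$ and $x_{F'}$ together changes $Q_\lambda$ at the rate $(1+\sqrt2)\lambda-u_F-u_{F'}<0$. Hence the minimizer never has support $\mathcal K$.

## C Proof of Theorem 1

We reduce from the following problem. A map $\Phi:\{0,1\}^k\to\{0,1\}^k$ is given with each output in disjunctive normal form, and we ask whether the first bit of the iterate $\Phi^{2^k}(0)$ is one.

This problem is PSPACE-complete. To see hardness, encode the configurations of a polynomial space machine so that each new bit depends on boundedly many old ones. Complement bits to make the initial configuration zero, and add a first bit that permanently records acceptance.

Write $\Phi$ as three layers of OR and NOR *gates*. Layer 1 forms the literals, layer 2 forms conjunctions as NORs of literals, and layer 3 forms the outputs as ORs. Layer 1 reads layer 3. We run this circuit with a three-phase clock, as in parametron logic (Goto, 1959). The clock is produced by composing tent maps, as in Telgarsky (2016).

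Take $C=20$ and $\ell$ polynomial in the circuit size. Put

$$K=k+2,\qquad \omega=M^{-2}8^{-K},\qquad \eta=\omega^{K+1},\qquad h=\eta^2/2,\qquad \Pi=2^{1-K}\omega .$$

Define *time* by $t=2^k+\tfrac13+(1-\lambda)/\Pi$.

We allow every offset to be perturbed by up to $h^3$. This gives the stability claim. It also lets us replace any zero entry of $\beta^*_{\mathcal K}$ by $h^3/(10C)$. All numbers have polynomially many bits.

A term has *bias* $b$ if its private drivers have offset $o$ and its own offset is $o+b$. Each driver is updated between successive updates of its owner. Thus, for $\lambda\le o-0.1$,

$$u_e-\lambda=b+x_e/L+\sum_{\text{weak}}w_{ef}x_f+O(h^3)+o(1). \tag{9}$$

When $x_e=0$, the right side remains an upper bound for larger $\lambda$. The analysis below concerns $t\le2^k+\tfrac12$, up to the first moment at which $x_O>0$. All front end inputs are positive in this range.

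### C.1 The Clock

Each layer $i\in\{1,2,3\}$ has a cascade with levels $0,\dots,K$. We write coordinates at level $j$ as $\omega^{j+1}y_j$. Level $0$ is one main effect, whose offset is the value of $\lambda$ at time $(i-1)/3$. Each higher level has two main effects, each with private drivers of offset $3$. The target values are

$$y_0=2^{1-K}\Big(t-\frac{i-1}3\Big)_+,\qquad y_1^\pm=\big(\pm(2y_0-1)\big)_+,$$

$$y_j^\pm=\big(\pm(1-2y_{j-1}^+-2y_{j-1}^-)\big)_+\quad(j\ge2).$$

Choose the corresponding weights $\pm2\omega$ and biases $\pm\omega^{j+1}$, and multiply them by $1-1/L$ to compensate for $x_e/L$ in (9).

The targets lie in $[0,1]$, and $1-y_K^+-y_K^-$ is the $K$-fold tent map of $y_0$. Hence $y_K^++y_K^-=2r$, where $r$ is the smaller of $\tfrac12$ and the distance from $t$ to the nearest *peak* of layer $i$. The peaks are the times $(i-1)/3+\tfrac12+j$, for $j=0,1,\dots$.

We claim that for $\lambda\le2.5$ the actual $y_j$ are within $8^j\omega$ of their targets, provided all gate coordinates lie in $[0,2h]$. Suppose these bounds hold before an update at level $j$. In the units of $y_j$:

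- the term $x_e/L$ contributes an error of at most $8^j\omega/L$;
- the preceding level contributes at most $4\cdot8^{j-1}\omega$;
- the following level, or the gates, contribute at most $8\omega^2$.

With the remainder in (9), the total is below $\tfrac34\,8^j\omega$. The targets move by $o(1)$ between grid points, so the bounds persist.

To start the induction, take a grid point in $(2.6,2.9)$, where the gates defined below are still off. The fixed point equations of the cascade form a contraction in the maximum norm. By the same estimate they map the stated box into itself, so their solution lies in it.

### C.2 The Gates

Each gate is a latch. Both $J$ and $J'$ have private drivers with offset $2$. Put $\varsigma=1$ for OR and $\varsigma=-1$ for NOR. The term $J'$ has bias $\eta$, and $J$ has bias $-\varsigma h/(20M)$. Link $J$ to each gate it reads with weight $\varsigma/M$, and to both level $K$ terms of its cascade with weight $-0.6\eta$.

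Gates are off for $\lambda\ge2.1$, since their inputs are below $\lambda$. Put $b_J=x_J/h$. For $\lambda\le1.9$, equation (9) gives $u_J-\lambda=h(d_J+b_J/L)$, where

$$d_J=-2.4r+\frac{\varsigma}{M}\Big(\sum_{I\text{ read by }J}b_I-\frac1{20}\Big)+\frac1M\sum_{I\text{ reading }J}\varsigma_Ib_I+\text{err} \tag{10}$$

and $|\text{err}|\le1/(100M)$. While all $b_I\in[0,2]$, we have $|d_J+2.4r|\le0.005$. Before time $0$ we have $r=\tfrac12$, so by the upper bound in (9) the gates are all off.

For $0\le t\le2^k+\tfrac12$ we have $|\lambda-1|\le\omega$. Suppose $0<b_J\le2$. By (4) and (9), updating $J'$ gives $x_{J'}=\eta hb_J(1\pm10^{-3})$. By (3), the next value $b$ of $b_J$ solves $\psi(b)=d_J+b_J/L$, where

$$\psi(b)=b-\frac\lambda h\Big(1-\frac{hb}{\sqrt{h^2b^2+x_{J'}^2}}\Big).$$

The subtracted expression is decreasing in $b$. For $b\ge b_J$ it equals $(b_J/b)^2(1\pm0.01)$. Therefore

$$\psi(2)\ge0.99,\qquad \psi\big(\min(1.01b_J,\,0.1)\big)\le-0.87,\qquad \psi(b_J)\ge-1.01 .$$

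The first inequality preserves $b_J\le2$, which is also clear when $J$ has just turned on. This completes the joint induction with C.1. We obtain three rules.

1. *Switching on.* An off gate turns on exactly when $d_J>0$. This requires $r<0.01$.
2. *Holding.* If $r\le\tfrac13+0.01$, then $d_J\ge-0.83$. By the second inequality, an on gate stays on, and $b_J\ge0.1$ from the end of the grid point at which it turned on.
3. *Resetting.* If $r\ge0.47$, then $d_J+b_J/L\le-1.1$. By the third inequality, no fixed point has the gate on, so it is off at the end of that grid point.

Suppose a layer is within $0.01$ of a peak. It entered this interval off. The following layer is off, because it has been reset or has never been switched on. The preceding layer is holding its values from its last peak, or is all off if it has had none.

So the second sum in (10) vanishes. The first sum is zero if all gates read by $J$ are off, and at least $0.1$ otherwise. Some grid point has $r=o(1)$. It follows that $J$ turns on during this interval exactly when its Boolean value is one.

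By induction, layer 3 holds $\Phi^j(0)$ after its peak at time $j+\tfrac16$. In particular it holds $\Phi^{2^k}(0)$ while $|\lambda-1|\le\Pi/7$.

### C.3 The Output

Link the first gate of layer 3 to $O$ with weight $h$, and lower the offset of $O$ to $1-h^2/20$. Write $x_1$ for the coordinate of that gate. While $O$ is off and $\lambda\ge1-0.15/C$,

$$u_O-\lambda=(1-\lambda)-C(1-\lambda)_+-h^2/20+hx_1+O(Ch^3)+o(1).$$

For $|\lambda-1|>\Pi/7$ this is negative, because Lemma 3 bounds $h|x_1|$ by $32BCh$, which is far smaller than $\Pi$.

For $|\lambda-1|\le\Pi/7$, a no-input has $x_1=0$, so the expression is again negative and Lemma 4(b) applies. A yes-input has $x_1\ge h/10$, so the expression is positive at a grid point with $\lambda=1+o(1)$, and Lemma 4(a) applies. No particular update order was used. ∎

## D Proof of Theorem 2

A two-counter machine has finitely many states. Each non-halting state either increments a counter, or tests a counter for zero, branches on the result, and decrements it if it is positive. The halting state is absorbing. There is a fixed such machine for which halting from given initial counter values is undecidable (Minsky, 1967). We use this machine throughout.

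### D.1 A Decaying Simulation

The next lemma uses the usual encoding of counters by powers of two. It also uses a clock to make symmetric links act in one direction, an idea taken from Šíma *et al.* (2000).

**Lemma 5** *There is a dimension $d$ with the following property. For every $M$ there is a rational symmetric $d\times d$ matrix $W$, with zero diagonal and absolute row sums at most $1/M$, and a computable map from inputs to rational $y^0\in[0,1]^d$. Let $y^t$ be the result of $t$ sweeps of $y_e\leftarrow(\sum_fW_{ef}y_f)_+$. A designated coordinate $y_*^t$ is positive exactly when $t$ is even and the machine has halted within $t$ steps.*

*Proof.* *One step of the machine.* Encode the state by indicators $e_a$, and encode counter $j$ with value $n_j$ by $v_j=2^{-n_j}$. Write $o=\sum_ae_a$, which equals one. Each of the following layers also copies the values needed later.

1. For each state $a$ testing counter $j$, compute $b_a=(2v_j-2o+e_a)_+$. This indicates that the state is $a$ and the counter is zero.
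2. The indicators $\mathrm{Inc}_j$ and $\mathrm{Dec}_j$ of incrementing and decrementing are linear in $(e,b)$. Compute $v_j^+=(v_j-o+\mathrm{Inc}_j)_+$ and $v_j^-=(v_j-o+\mathrm{Dec}_j)_+$.
3. Output $v_j-v_j^+/2+v_j^-$ and the new state indicators, which are linear in $(e,b)$.

Each layer has the form $y\mapsto(A_ly)_+$, and all values lie in $[0,1]$.

*The matrix.* Take two copies of these three layers, called banks $0$ and $1$. Link each layer to its predecessor by $\zeta A_l$, where $\zeta>0$ is small and the predecessor of layer 1 is layer 3 of the other bank.

Add clock coordinates $0,\dots,6$. The weight between $i$ and $j$ is $w_{(i-j)\bmod7}$, where for a small $q\le\tfrac14$,

$$w_1=w_6=\tfrac49q^3,\qquad w_2=w_5=-\tfrac13q,\qquad w_3=w_4=\tfrac89q^2 .$$

Link clock coordinate $1-b$ to every coordinate of bank $b$ with weight $-\zeta$.

A sweep updates the clock, then both first layers, then both second layers, then both third layers. Initially the clock is $(1,0,q,0,q^2,0,q^3)$, layer 3 of bank 0 is $\zeta^3$ times the initial configuration, and the rest is zero.

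Let $c_{7t+i}$ be clock coordinate $i$ after sweep $t$. We prove two statements by a joint induction over updates.

- (i) $c_{2k+1}=0$ and $c_{2k}=q^kg_k$ with $|g_k-1|\le\tfrac12$.
- (ii) After sweep $t\ge1$, layer $l$ of bank $t\bmod2$ equals $\zeta^{3t+l}$ times its value in step $t$ of the machine, and the other bank is zero.

During sweep $t$, all bank values are then at most $\zeta^t$.

*Proof of (i).* The input producing $c_{2k+1}$ is at most

$$q^k\Big(\tfrac49q^3g_k+\tfrac89qg_{k-1}-\frac{g_{k-2}}{3q}\Big)<0 .$$

The input producing $c_{2k}$ is $q^kg_k$, where

$$g_k=-\tfrac13g_{k-1}+\tfrac89g_{k-2}+\tfrac49g_{k-3}-\epsilon_k$$

and $\epsilon_k\ge0$ comes from the banks. In sweep $t\ge1$ we have $k\le7t$. For small $\zeta$, therefore,

$$\sum_k\epsilon_k\le4d\zeta\sum_{t\ge1}(\zeta/q^7)^t\le\tfrac1{18}.$$

Without the $\epsilon_k$ the recurrence has the solution $g_k=1$. Its impulse response has generating function $(1-v)^{-1}(1+2v/3)^{-2}$, whose coefficients are at most $9$ in absolute value. Hence $|g_k-1|\le\tfrac12$.

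*Proof of (ii).* By (i), in sweep $t$ the clock coordinate linked to bank $t\bmod2$ is zero. The one linked to the other bank is at least $q^{4t}/2$. Inputs in that other bank are at most $O(\zeta^{t+1})-\zeta q^{4t}/2<0$, so it is set to zero.

When a layer of bank $t\bmod2$ is updated, its predecessor holds the required values and its successor is zero. It therefore receives exactly the intended input.

Taking $q$ small, and then $\zeta$ small, also gives the bound on the row sums. ∎

### D.2 Starting the Simulation

A latch $(A,A')$ with offsets $1$ and $1.8$ will jump near $\lambda=1$. Its trajectory during the jump depends on the noise and the grid, so we attach several copies of the simulation. Each copy will be started at most once, and at least one will be started.

Fix rationals $a_1,\dots,a_m\in[10^{-4},10^{-2}]$ such that every point of this interval is within $a_i/100$ of some $a_i$. For each $i$ add the following main effects.

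- $U_i$, with offset $1-a_i/M$, linked to $A$ with weight $1/M$.
- $V_i$, with offset $1-0.97a_i/M^2$, linked to $A$ with weight $M^{-2}$ and to $U_i$ with weight $-2/M$.
- A copy of the $d$ coordinates of Lemma 5, with offsets $1$ and links $W$. Its designated coordinate is linked to $O$ with weight $M^{-3}$.

Link $V_i$ to its copy by the weight vector $M^{-3}v$. Here $v=(I-W_<)y^0$, and $W_<$ is the strictly lower triangular part of $W$. Then $\|v\|_\infty\le2$, and one sweep from zero with added input $v$ produces $y^0$.

Index the predictors so that $A$, the $U_i$, the $V_i$, the copies, the inhibitors and $O$ come in that order. The number $N$ of front end terms is a constant, and only $v$ depends on the input.

Let $r\ge\tau|\xi_e|$ for $O$ and all front end terms, with $r\to0$. For $\lambda>1+r$ all these terms, apart from the hub, are zero. Now consider $0.99\le\lambda\le1+r$ and put $\Delta=1-\lambda+2r$. This quantity increases along the path, and $|1-\lambda+\tau\xi_e|\le2\Delta$ for these terms. Front end coordinates other than the hub lie in $[0,2]$.

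Dropping the index $i$, and writing $y$ for the copy, the updates are

$$x_U=\big(M^{-1}(x_A-a)-2M^{-1}x_V+1-\lambda+\tau\xi_U\big)_+,$$

$$x_V=\big(M^{-2}(x_A-0.97a)-2M^{-1}x_U+M^{-3}v^Ty+1-\lambda+\tau\xi_V\big)_+ .$$

Thus $x_V\le3M^{-2}+2\Delta$, and so $|x_U-M^{-1}(x_A-a)_+|\le6M^{-3}+3\Delta$. Substituting, for large $M$,

$$x_V=\big(M^{-2}(0.03a-|x_A-a|)+\text{err}\big)_+,\qquad|\text{err}|\le M^{-2}a/100+3\Delta. \tag{11}$$

Once $x_A>0$, Lemma 1 shows that each sweep takes it to at least $\min(1.21x_A,\lambda/50)$. Since $\lambda/50>1.04a$, at most one sweep has $|x_A-a|<0.04a$. Call the value $\pi$ of $x_V$ in that sweep the *pulse*. In all other sweeps, (11) gives $x_V\le3\Delta$.

Define an ideal trajectory $\hat y$ as follows. It is zero before the pulse and equals $M^{-3}\pi y^t$ at the end of the $t$-th sweep after it, with $t=0$ for the pulse itself. It is zero at later grid points. By homogeneity, and because $y^t\to0$, it obeys the updates of Lemma 5 driven by the pulse alone. As long as $x_O=0$,

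$$\|y-\hat y\|_\infty\le3\Delta. \tag{12}$$

Indeed, by induction each update has error at most $3\Delta/M+2\Delta+6\Delta/M^3\le3\Delta$.

### D.3 The Machine Halts

Fix any $\xi$ and take $r=\tau\|\xi\|_\infty$. The links of $A$ are positive, so $A$ turns on no later than the first grid point below $z_A$. At the grid point where it turns on, $\lambda=1+o(1)$ and $\Delta=o(1)$. Suppose that $x_O=0$ at all moments through the end of this grid point.

By Lemma 1, $x_A$ eventually exceeds $10^{-4}$. Just before it first does so, (4) gives $x_{A'}/\rho_A\le0.81$ if $x_{A'}>0$. Hence $x_{A'}\le1.4\times10^{-4}$. By (3), the new value satisfies

$$x_A\le0.002+\lambda x_{A'}^2/(2x_A^2),$$

so it is at most $10^{-2}$. It is therefore within $a_i/100$ of some $a_i$. By (11), the corresponding pulse is at least $M^{-2}a_i/100-o(1)$.

Choose $t$ with $y_*^t>0$. It does not depend on $n$. The inhibitors are $o(1)$ at this grid point. By (12), $t$ sweeps after the pulse,

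$$u_O-\lambda\ge M^{-8}a_iy_*^t/100-o(1)>0 .$$

This contradicts $x_O=0$. So $O$ turns on at some $\lambda=1+o(1)$, and VANISH succeeds by Lemma 4(a).

### D.4 The Machine Does Not Halt

Choose $R$ so that, with probability at least $1-\varepsilon/4$, we have $|\xi_e|\le R$ for $O$ and all front end terms. A union bound allows $R$ to be chosen independently of $\ell$ and the input. Next choose $C\ge20$ with $C\cdot P(N(0,1)\ge2R)\ge4$.

The inhibitors have independent noise. For large $\ell$, with probability at least $1-\varepsilon/4$, a fraction $2/C$ or more of them have $\xi_e\ge2R$. Intersect these two events with $E_0$ and with a large ball. This gives a bounded event $E$ of probability at least $1-\varepsilon$.

Fix $\xi\in E$ and take $r=R\tau$. For $1-0.15/C\le\lambda\le1+r$, while $O$ is off:

- the $L$ main effects positively linked to $O$ in the readout are zero;
- the inhibitors, which are updated before $O$, lower $u_O$ by at least $2\Delta$;
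- by (12), the copies raise $u_O$ by at most $3mM^{-3}\Delta\le\Delta$, because $\hat y_*=0$.

Hence

$$u_O-\lambda\le(1-\lambda+r)-2\Delta+\Delta<0,$$

and $O$ stays off. By Lemma 4(b), VANISH $\varepsilon$-fails.

The constants $N,R,C$ and $\ell$ do not depend on the input, so neither do $p$ and $\mathcal K$. An algorithm separating success from $\varepsilon$-failure would decide halting. ∎

### D.5 Proof of Corollary 1

The bounds in D.4 and Lemma 4(b) are uniform in the input and in $\xi\in E$. They hold for all $n\ge n_0$, with $n_0$ independent of the input.

Suppose the machine halts after exactly $T$ steps. The row sum bound gives $\|y^t\|_\infty\le M^{-t}$, so $\hat y_*\le2^{-T}$ at all times. If $R\tau\ge2^{-T}$, then $\hat y_*\le\Delta$. The copies then raise $u_O$ by at most $4mM^{-3}\Delta\le\Delta$, and D.4 still applies.

Thus the path contains $\mathcal K$ with probability at most $\varepsilon$ whenever $n_0\le n\le R^2\sigma^24^T$. The design in Lemma 2, and hence its number of runs, is computable from the instance. A computable bound on the required sample size would therefore give a computable bound on $T$, and would decide halting. ∎
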